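# A short proof of uniform rates for a kernel estimator of the pairwise interaction function under a void-mixing condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interaction function of a stationary, repulsive, finite-range pairwise interaction point process can be estimated by smoothing its isolated pairs. The manuscript [S] states almost sure uniform rates for this kernel estimator, but its proof uses an independence property that it does not establish. We give an elementary proof of those rates under the same kernel and smoothness conditions, with independence replaced by a weak mixing condition on void probabilities. We verify this condition in dimension one, and in any dimension when $\beta\int(1-G)<e$, where $\beta$ is the activity and $G$ the interaction function. Without mixing, we prove the bound with one additional term, and a uniform rate for the final ratio estimator. We neither prove nor disprove the statement of [S] for arbitrary activity in dimension $d\ge2$.

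**Keywords:** Georgii–Nguyen–Zessin formula, innovation, kernel estimator, pairwise interaction point process, strong uniform consistency.

## 1 Introduction

Pairwise interaction processes are standard models for regular point patterns in statistical physics and spatial statistics. They are specified by an activity $\beta$ and an interaction function $G$. The manuscript [S] estimates $\beta G$ by a ratio $\widehat H_n/\widehat F_n$. The numerator is a kernel estimator of $\beta^2GF$, where $F$ is a void probability. The main result, [S, Theorem 4.2], is

$$
\sup_{t\in T_0}|\widehat H_n(t)-\beta^2G(t)F(t)|=O_{a.s.}\Big(\frac{(\log n)^{1/q}}{(b_n\sqrt n)^d}\Big)+O(b_n^m),\qquad 0<q<2, \tag{1.1}
$$

under an Orlicz moment condition. Theorem 4.3 of [S] is an $L^p$ variant. The proofs combine a lattice decomposition, a spatial ergodic theorem, and inequalities of El Machkouri and Dedecker. The closest other work is by Morsli, who treats the isotropic case by this method [9] and gives rates under a non-uniform mixing condition [10].

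Our proof compares $\widehat H_n$ with its compensator in the Georgii–Nguyen–Zessin (GNZ) formula. Inserting an isolated pair changes their difference very little, so one application of that formula gives a Bernstein inequality. The compensator is an average of bounded local variables, and Hoeffding's lemma handles it. No Orlicz space, ergodic theorem or moment inequality for random fields is needed.

**Scope.** The proofs of Lemmas 2 and 3 in [S] infer that the lattice summands are independent from the fact that each depends locally on the process. Finite range gives only conditional independence, so this step is an additional assumption. We replace it by Condition $\mathcal M$ below, which is much weaker than independence of distant regions. Remark 2 also covers the exact property used in [S]. We thus recover what the argument of [S] gives once that step is granted, but we fall short of its printed statement, which has no mixing hypothesis. Remark 1 shows that the printed statement would exclude a form of phase coexistence at every activity.

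The ideas have the following origins. Compensated sums are the innovations of Baddeley et al. [1]. Conditional centering replaces mixing in Jensen and Künsch [6], and innovations are used to estimate $\beta$ in Coeurjolly and Morsli [3]. Lemma 1 is a point-process version of Chatterjee's exchangeable-pair argument [2]. Lemma 2 adapts Hoeffding's splitting of finitely dependent sums [5]. The covering argument is standard and also appears in [S].

Section 2 fixes notation and Section 3 describes the model. The results are stated in Section 4 and proved in Section 5. Sections 5.1 and 5.2 contain the whole proof of the rate.

## 2 Notation and basic tools

We write $B(u,r)$ for a closed Euclidean ball, $o$ for the origin and $|A|$ for volume. A configuration $\mathbf x$ is a locally finite subset of $\mathbb R^d$. Constants $C$ may change from line to line, and never depend on $n$, $t$ or the configuration.

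Let $X$ be a point process with Papangelou conditional intensity $\lambda$, and put $\lambda(u,v,\mathbf x)=\lambda(u,\mathbf x)\lambda(v,\mathbf x\cup\{u\})$. For $k\in\{1,2\}$ and measurable $f\ge0$, the GNZ formula [11] reads

$$
E\sum_{\mathbf u\in X^k}^{\ne}f(\mathbf u,X\setminus\mathbf u)=E\int_{(\mathbb R^d)^k}f(\mathbf u,X)\lambda(\mathbf u,X)\,d\mathbf u. \tag{2.1}
$$

Tuples $\mathbf u$ always have distinct entries. The case $k=1$ defines $\lambda$, and $k=2$ follows by iteration.

We also use Hoeffding's lemma [5]: if $|Y|\le1$ and $E[Y\mid\mathcal F]\le\mu$, then

$$
E[e^{\theta(Y-\mu)}\mid\mathcal F]\le e^{\theta^2/2}\qquad(\theta\ge0). \tag{2.2}
$$

## 3 Model

Throughout, $X$ is stationary and

$$
\lambda(u,\mathbf x)=\beta\prod_{v\in\mathbf x\setminus u}G(v-u).
$$

Here $\beta>0$, and $G:\mathbb R^d\to[0,1]$ is measurable, even, and equal to $1$ outside $B(o,R)$. Ergodicity is not assumed. Put

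$$
h(u,\mathbf x)=\mathbf 1\{\mathbf x\cap B(u,R)=\emptyset\},\qquad F(s)=E[h(o,X)h(s,X)].
$$

The influence of distant points on this void probability is measured by

$$
\varphi(r)=\sup_{\|s\|\le R}\big\|E[h(o,X)h(s,X)\mid X\setminus B(o,r)]-F(s)\big\|_{L^\infty}.
$$

**Condition $\mathcal M(\kappa)$:** $\varphi(r)=O(r^{-\kappa})$ as $r\to\infty$.

This condition is assumed only where stated. Independence of distant regions would give $\varphi(r)=0$ for large $r$.

The two propositions below also use the Dobrushin–Lanford–Ruelle equations, which are equivalent to (2.1) by [11]. For measurable $a:\mathbb R^d\to[0,\beta]$ with bounded support, let

$$
\Xi(a)=1+\sum_{k\ge1}\frac1{k!}\int\prod_i a(x_i)\prod_{i<j}G(x_i-x_j)\,dx_1\cdots dx_k .
$$

For bounded Borel sets $A\subset B$, those equations give

$$
P(X\cap A=\emptyset\mid X\setminus B)=\frac{\Xi(a\mathbf 1_{A^c})}{\Xi(a)},\qquad a=\mathbf 1_B\,\lambda(\cdot,X\setminus B). \tag{3.1}
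$$

In particular,

$$
P(X\cap B=\emptyset\mid X\setminus B)\ge e^{-\beta|B|}. \tag{3.2}
$$

## 4 Main results

Let $W_n$ be a cube whose side $\ell_n$ lies between two positive multiples of $n$. It is the $2R$-interior of the observation window. Let $T_0$ be a compact subset of $\{\|t\|<R\}$ and let $m\ge1$ be an integer. We use three conditions.

**Condition $K(d,m)$:** $b_n\to0$ and $b_n^d|W_n|\to\infty$. The kernel $K$ is a bounded probability density with bounded support, whose moments of orders $1,\dots,m-1$ vanish.

**Condition $\mathcal L$:** $K$ is Lipschitz on $\mathbb R^d$.

**Condition $\mathcal S(m)$:** $GF$ is of class $C^m$ in a neighbourhood of $T_0$.

These are the hypotheses of [S] without its moment conditions. The window size and the domains in $\mathcal L$ and $\mathcal S(m)$ are read as the proofs in [S] use them.

Put $K_{n,t}(s)=b_n^{-d}K((s-t)/b_n)$. We only consider $n$ so large that $1/n\le b_n\le1$ and $K_{n,t}$ is supported in $B(o,R)$ for all $t\in T_0$. The estimators of [S] are

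$$
\widehat H_n(t)=\frac1{|W_n|}\sum_{u,v\in X}^{\ne}\mathbf 1_{W_n}(u)\,h(u,X\setminus\{u,v\})\,h(v,X\setminus\{u,v\})\,K_{n,t}(v-u),
$$

$$
\widehat F_n(t)=\frac1{|W_n|}\sum_{u\in X\cap W_n}h(u,X\setminus u)\,h(u+t,X\setminus u),\qquad \widehat G_n=\frac{\widehat H_n}{\widehat F_n},
$$

with $c/0=0$. We introduce the empirical void fraction and two smoothed functions:

$$
V_n(s)=\frac1{|W_n|}\int_{W_n}h(u,X)h(u+s,X)\,du,
$$

$$
\widetilde H_n(t)=\beta^2\int K_{n,t}\,G\,V_n\,ds,\qquad H_n(t)=\beta^2\int K_{n,t}\,G\,F\,ds .
$$

The two rates that occur are

$$
\varepsilon_n=\sqrt{\frac{\log n}{(nb_n)^d}}+\frac{\log n}{(nb_n)^d},\qquad \rho_n=\frac{\sqrt{\log n}}{(b_n\sqrt n)^d}.
$$

They satisfy $\varepsilon_n/\rho_n=b_n^{d/2}+\sqrt{n^{-d}\log n}\to0$.

The first statement is the bias bound of [S], which we reprove. The second needs no mixing.

**Theorem 4.1.** *Under $K(d,m)$ and $\mathcal S(m)$, we have $E\widehat H_n=H_n$ on $T_0$ and $\sup_{T_0}|H_n-\beta^2GF|=O(b_n^m)$.*

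**Theorem 4.2.** *Under $K(d,m)$ and $\mathcal L$, we have $\sup_{T_0}|\widehat H_n-\widetilde H_n|=O_{a.s.}(\varepsilon_n)$.*

The main result follows.

**Theorem 4.3.** *Under $K(d,m)$, $\mathcal L$ and $\mathcal S(m)$,*

$$
\sup_{T_0}|\widehat H_n-\beta^2GF|=O_{a.s.}(\rho_n)+O(b_n^m)+O\big(\varphi(b_n^{-2})\big). \tag{4.1}
$$

*If $\mathcal M(m/2)$ holds, the last term can be dropped. If $\mathcal M(m)$ holds, $\rho_n$ can moreover be replaced by $\varepsilon_n$.*

Under $\mathcal M(m/2)$, this gives (1.1) for every $q\in(0,2)$. It also gives [S, Theorem 4.3], where $(\log n)^{1/q}$ is replaced by $n^a(\log n)^b$, because the constraints there force $a>0$. A probability density cannot have vanishing second moments, so $m\le2$ and $\mathcal M(1)$ always suffices.

The void fraction cancels in the ratio $\widehat G_n$, which therefore needs no mixing.

**Proposition 1.** *Under $K(d,m)$, $\mathcal L$ and $\mathcal S(m)$, for every $d$ and $\beta$,*

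$$
\sup_{T_0}|\widehat G_n-\beta G|=O_{a.s.}(\varepsilon_n+b_n).
$$

*In particular, $\widehat G_n$ is strongly uniformly consistent if $(nb_n)^d/\log n\to\infty$.*

**Proposition 2.** *If $d=1$, or if $\beta\int(1-G)<e$, then $\varphi$ decays exponentially. Hence $\mathcal M(\kappa)$ holds for every $\kappa$ in these cases.*

The second case is due to Michelen and Perkins [7, 8], and we include a short version of their argument. Strong spatial mixing for larger activities is proved in [4, 8]; we do not use those results.

**Remark 1.** By Theorems 4.1 and 4.2, (1.1) holds if and only if $\sup_{T_0}|\widetilde H_n-H_n|$ obeys the same bound. What remains unsettled is therefore a rate in the ergodic theorem for the smoothed void fraction.

To see what the unrestricted statement would imply, choose $b_n$ so that the right side of (1.1) tends to zero. Let $P_1,P_2$ be stationary laws with the same $\beta$ and $G$, both satisfying the hypotheses of [S], with void probabilities $F_1,F_2$. Their equal mixture satisfies the hypotheses too, since (2.1) is linear in the law and the moment conditions are automatic (Remark 2). If (1.1) held for all these laws, $\widehat H_n$ would converge $P_1$-a.s. both to $\beta^2GF_1$ and to $\beta^2G(F_1+F_2)/2$. Thus any two such phases would have the same $GF$ on $T_0$, at every activity.

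## 5 Proofs

### 5.1 Proof of Theorem 4.1

Fix $t\in T_0$ and let

$$
f(u,v,\mathbf x)=\mathbf 1_{W_n}(u)\,K_{n,t}(v-u)\,h(u,\mathbf x)\,h(v,\mathbf x). \tag{5.1}
$$

Where $f>0$, no point of $\mathbf x$ interacts with $u$ or $v$, so $\lambda(u,v,\mathbf x)=\beta^2G(v-u)$. Hence

$$
\sum_{\mathbf u\in X^2}^{\ne}f(\mathbf u,X\setminus\mathbf u)=|W_n|\widehat H_n(t),\qquad \int f(\mathbf u,X)\lambda(\mathbf u,X)\,d\mathbf u=|W_n|\widetilde H_n(t). \tag{5.2}
$$

Since $EV_n=F$, formula (2.1) gives

$$
E\widehat H_n(t)=H_n(t)=\beta^2\int K(z)\,(GF)(t+b_nz)\,dz .
$$

In the Taylor expansion of $GF$ at $t$, the terms of orders $1,\dots,m-1$ integrate to zero. The remainder is $O(b_n^m)$ uniformly on $T_0$. ∎

### 5.2 Proof of Theorem 4.2 and Theorem 4.3

**Lemma 1.** *Let $k\in\{1,2\}$, let $f\ge0$ be measurable, and put*

$$
I(\mathbf x)=\sum_{\mathbf u\in\mathbf x^k}^{\ne}f(\mathbf u,\mathbf x\setminus\mathbf u)-\int f(\mathbf u,\mathbf x)\lambda(\mathbf u,\mathbf x)\,d\mathbf u .
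$$

*Let $A,D>0$. Suppose that $I$ is bounded, that the integral is always at most $A$, and that $|I(\mathbf x\cup\mathbf u)-I(\mathbf x)|\le D$ whenever $f(\mathbf u,\mathbf x)>0$. Then for $y>0$,*

$$
P\big(|I(X)|>2\sqrt{ADy}+Dy\big)\le2e^{-y}.
$$

*Proof.* Let $M(\theta)=Ee^{\theta I(X)}$. Applying (2.1) to $f(\mathbf u,\mathbf x)e^{\theta I(\mathbf x\cup\mathbf u)}$ gives

$$
M'(\theta)=E\big[I(X)e^{\theta I(X)}\big]=E\int f(\mathbf u,X)\lambda(\mathbf u,X)\big(e^{\theta I(X\cup\mathbf u)}-e^{\theta I(X)}\big)\,d\mathbf u .
$$

Let $|\theta|\le1/D$. Since $|e^x-1|\le2|x|$ on $[-1,1]$, we get $|M'(\theta)|\le2AD|\theta|M(\theta)$, and so $M(\theta)\le e^{AD\theta^2}$. For $0<\theta\le1/D$, Markov's inequality now gives $P(|I(X)|>AD\theta+y/\theta)\le2e^{-y}$. Take $\theta=\min\{\sqrt{y/(AD)},1/D\}$. ∎

**Lemma 2.** *Let $r\ge R$. Let $(Y_u)_{u\in\mathbb R^d}$ be a jointly measurable field with values in $[-1,1]$. Suppose that each $Y_u$ is determined by $X\cap B(u,2R)$ and that $E[Y_u\mid X\setminus B(u,r)]\le\mu$. Then for $y\ge1$,*

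$$
P\Big(\frac1{|W_n|}\int_{W_n}Y_u\,du>\mu+\sqrt{2y\,(8r/\ell_n)^d}\Big)\le e^{-y}.
$$

*Proof.* Put $L=4r$. If $L>\ell_n$ the event is empty, so assume $L\le\ell_n$. Take axes parallel to $W_n$, and for $z\in[0,L)^d$ let

$$
S_z=\sum_{u\in W_n\cap(z+L\mathbb Z^d)}(Y_u-\mu).
$$

There are at most $N=(2\ell_n/L)^d$ terms. For each site $u$ of this sum, all the other terms are determined by $X\setminus B(u,r)$. Applying (2.2) to one term at a time gives $Ee^{\theta S_z}\le e^{N\theta^2/2}$ for $\theta\ge0$.

By Jensen's inequality, the same bound holds for the average of $S_z$ over $z$, which is $S=L^{-d}\int_{W_n}(Y_u-\mu)\,du$. Hence $P(S>\sqrt{2Ny})\le e^{-y}$. Multiplying the threshold by $(L/\ell_n)^d$ gives the claim. ∎

**Step 1: reduction to finitely many $t$.** Call $\{u,v\}\subset\mathbf x$ an *isolated pair* if $0<\|u-v\|\le R$ and no other point of $\mathbf x$ lies in $B(u,R)\cup B(v,R)$. Only isolated pairs contribute to $\widehat H_n$, and a point belongs to at most one of them.

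A set of diameter at most $R$ that meets an isolated pair contains at most two points of $\mathbf x$. So at most $C|W_n|$ isolated pairs meet $W_n$. It follows that $\widehat H_n\le Cb_n^{-d}$. By Condition $\mathcal L$, the functions $\widehat H_n$, $\widetilde H_n$ and $H_n$ are Lipschitz on $T_0$ with constant $Cb_n^{-d-1}\le Cn^{d+1}$.

Choose an $n^{-2d-1}$-net $T_n\subset T_0$ with at most $Cn^{d(2d+1)}$ points, and put $y_n=(d(2d+1)+2)\log n$. Moving $t$ to the nearest point of $T_n$ changes each of the three functions by at most $Cn^{-d}$. Moreover $\sum_n\#T_n\,e^{-y_n}<\infty$. By the Borel–Cantelli lemma, a bound that fails with probability at most $2e^{-y_n}$ at each $t$ almost surely holds on all of $T_n$ for large $n$.

**Step 2: the innovation.** Take $f$ from (5.1). By (5.2), $I(X)=|W_n|(\widehat H_n(t)-\widetilde H_n(t))$. We may take $A=\beta^2|W_n|$, and $I$ is bounded by Step 1.

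Suppose that $f(u,v,\mathbf x)>0$, and insert $u$ and $v$ into $\mathbf x$.

- The isolated pairs are now the old ones together with $\{u,v\}$. So the sum in $I$ increases by at most $2\|K\|_\infty b_n^{-d}$.
- The function $h(\cdot,\mathbf x)$ changes only on $B(u,R)\cup B(v,R)$. So $|W_n|V_n(s)$ changes by at most $4|B(o,R)|$ for every $s$, and the integral in $I$ changes by at most $4\beta^2|B(o,R)|$.

Lemma 1 therefore applies with $D=Cb_n^{-d}$, and gives

$$
P\big(|\widehat H_n(t)-\widetilde H_n(t)|>C\varepsilon_n\big)\le2e^{-y_n}.
$$

With Step 1, this proves Theorem 4.2.

**Step 3: the void fraction.** We have $\widetilde H_n(t)-H_n(t)=\beta^2|W_n|^{-1}\int_{W_n}Y_u\,du$, where

$$
Y_u=\int K_{n,t}(s)\,G(s)\,\big\{h(u,X)h(u+s,X)-F(s)\big\}\,ds .
$$

By stationarity and Fubini's theorem, both $(Y_u)$ and $(-Y_u)$ satisfy the hypotheses of Lemma 2 with $\mu=\varphi(r)$. For any deterministic sequence $r_n\ge R$, Step 1 gives, almost surely for large $n$,

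$$
\sup_{T_0}|\widetilde H_n-H_n|\le\beta^2\varphi(r_n)+C\sqrt{(r_n/n)^d\log n}.
$$

For $r_n=b_n^{-2}$ the square root equals $\rho_n$. Adding the bounds of Theorems 4.1 and 4.2 gives (4.1). Under $\mathcal M(m/2)$ we have $\varphi(b_n^{-2})=O(b_n^m)$.

Under $\mathcal M(m)$, take $r_n=b_n^{-1}$ instead. The square root is then at most $\varepsilon_n$, and again $\varphi(r_n)=O(b_n^m)$. This proves Theorem 4.3. ∎

**Remark 2.** The variable $Z_i$ of [S] is the part of $b_n^d|W_n|\widehat H_n(t)$ with $u$ in the $i$-th cell of a fixed grid. By Step 1 it is bounded by a constant, so the Orlicz and $L^p$ conditions of [S] always hold.

The property actually used in [S] is that the $Z_i-EZ_i$ are martingale differences in lexicographic order. If this is granted, (2.2) gives $P(|\widehat H_n(t)-H_n(t)|>C\rho_n)\le2e^{-y_n}$ directly. Step 1 and Theorem 4.1 then yield both rate theorems of [S], without either lemma.

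### 5.3 Proof of Proposition 1

We begin with a standard bound of Kneser type for parallel sets. For every configuration $\mathbf x$, every translate $Q$ of $W_n$ and $0<\delta\le R/2$,

$$
\big|\{w\in Q:\ R-\delta<\operatorname{dist}(w,\mathbf x)\le R+\delta\}\big|\le C\delta|W_n|. \tag{5.3}
$$

Indeed, the Voronoi cell $U_x$ of $x\in\mathbf x$ is convex and contains $x$, so

$$
|U_x\cap B(x,R+\delta)|\le\Big(\frac{R+\delta}{R-\delta}\Big)^d|U_x\cap B(x,R-\delta)|.
$$

The part of the set in (5.3) that lies in $U_x$ thus has volume at most $C\delta|U_x\cap B(x,R)|$. Only points $x$ within $2R$ of $Q$ contribute. For these, the sets $U_x\cap B(x,R)$ have disjoint interiors and lie within $3R$ of $Q$. Summing proves (5.3).

*The numerator.* By (5.3), $V_n$ is Lipschitz with a deterministic constant independent of $n$. The same is true of $F=EV_n$. By (3.2), $F\ge p:=e^{-\beta|B(o,2R)|}$ on $B(o,R)$, so $G=(GF)/F$ is Lipschitz near $T_0$. Hence $\widetilde H_n=\beta^2GV_n+O(b_n)$ uniformly on $T_0$, and Theorem 4.2 gives

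$$
\sup_{T_0}|\widehat H_n-\beta^2GV_n|=O_{a.s.}(\varepsilon_n+b_n). \tag{5.4}
$$

*The denominator.* Let $\delta=n^{-2d-1}$. For $\tau\in T_n$ put

$$
f_\pm(u,\mathbf x)=\mathbf 1_{W_n}(u)\,h(u,\mathbf x)\,\mathbf 1\{\mathbf x\cap B(u+\tau,R\pm\delta)=\emptyset\}.
$$

Where $f_\pm>0$ we have $\lambda=\beta$. If $\|t-\tau\|\le\delta$, the two sums $\sum_{u\in X}f_\pm(u,X\setminus u)$ enclose $|W_n|\widehat F_n(t)$. The two integrals $\int f_\pm\lambda$ enclose $\beta|W_n|V_n(t)$, and they differ by at most $C\delta|W_n|$ by (5.3).

The points counted by either sum are more than $R$ apart. Inserting a point affects summands and integrands only within distance $3R$ of it. So Lemma 1 applies with $k=1$, $A=\beta|W_n|$ and $D=C$. A union bound over $T_n$ and the Borel–Cantelli lemma give

$$
\sup_{T_0}|\widehat F_n-\beta V_n|=O_{a.s.}\big(\sqrt{n^{-d}\log n}\big). \tag{5.5}
$$

Next apply Lemma 2 to $Y_u=-\mathbf 1\{X\cap B(u,2R)=\emptyset\}$ with $r=2R$, $\mu=-p$ and $y=y_n$, as (3.2) permits. Almost surely, $\inf_{T_0}V_n\ge p/2$ for large $n$. By (5.5), eventually $\inf_{T_0}\widehat F_n\ge\beta p/4$. The proposition now follows from (5.4), (5.5) and

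$$
\widehat G_n-\beta G=\frac{(\widehat H_n-\beta^2GV_n)-\beta G\,(\widehat F_n-\beta V_n)}{\widehat F_n}.\qquad∎
$$

### 5.4 Proof of Proposition 2

Fix $\|s\|\le R$ and put $A=B(o,R)\cup B(s,R)$. For $r\ge2R$ let $\psi_r=P(X\cap A=\emptyset\mid X\setminus B(o,r))$. Since $E\psi_r=F(s)$, it suffices to show that the essential oscillation $\operatorname{osc}\psi_r$ decays exponentially, uniformly in $s$.

*The case $d=1$.* We use Doeblin's argument. By (3.1), $\psi_r$ is constant on the event that $X$ has no point in $\{r<|x|\le r+R\}$. By (3.2), this event has probability at least $e^{-2\beta R}$ given $X\setminus B(o,r+R)$. Since $\psi_{r+R}=E[\psi_r\mid X\setminus B(o,r+R)]$,

$$
\operatorname{osc}\psi_{r+R}\le(1-e^{-2\beta R})\operatorname{osc}\psi_r ,
$$

and iteration gives the decay.

*The case $\alpha:=\beta\int(1-G)<e$.* For $a$ as in Section 3, put

$$
\gamma_a(u)=\big\{\Xi(aG(\cdot-u))/\Xi(a)\big\}^{1/2}\in(0,1].
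$$

For measurable $\chi$ with $0\le\chi\le1$, let $a_\tau=a(1-\tau\chi)$. Termwise differentiation gives $\frac d{d\tau}\log\Xi(a_\tau)=-\int a\chi\gamma_{a_\tau}^2$. Hence

$$
\frac{\Xi(a(1-\chi))}{\Xi(a)}=\exp\Big(-\int_0^1\!\!\int a(v)\chi(v)\,\gamma_{a_\tau}(v)^2\,dv\,d\tau\Big). \tag{5.6}
$$

Take $\chi=1-G(\cdot-u)$. Then (5.6) reads $\gamma_a(u)=e^{-x^2/2}$, where $x$ is the $L^2$ norm of $(\tau,v)\mapsto\gamma_{a_\tau}(v)$ for the measure $a\chi\,dv\,d\tau$. This measure has mass at most $\alpha$ and is supported in $[0,1]\times B(u,R)$.

Let $\delta_k\le1$ be the supremum of $|\gamma_a(u)-\gamma_{a'}(u)|$ over all $u$ and all $a,a'$ that agree on $B(u,kR)$. If $a=a'$ on $B(u,(k+1)R)$, the two measures coincide, and $a_\tau=a'_\tau$ on $B(v,kR)$ for every $v\in B(u,R)$. The two norms therefore differ by at most $\sqrt\alpha\,\delta_k$. Since $x\mapsto e^{-x^2/2}$ is $e^{-1/2}$-Lipschitz, we get $\delta_{k+1}\le\sqrt{\alpha/e}\,\delta_k$. Thus $\delta_k\le(\alpha/e)^{k/2}$.

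Finally let $r\ge(k+3)R$ and $B=B(o,r)$. Whatever the configuration outside $B$, the function $a$ in (3.1) equals $\beta$ on $B(v,kR)$ for every $v\in A$. Formula (5.6) with $\chi=\mathbf 1_A$ then gives

$$
\operatorname{osc}\psi_r\le2\beta|A|\,\delta_k\le4\beta|B(o,R)|\,(\alpha/e)^{k/2}.\qquad∎
$$
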